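\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\head}[1]{\vspace{12pt}\noindent{\bf #1}.}

\title{A Note on the Continuity of Expected Utility Functions for Monotone Incomplete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya showed that a complete preference over simple lotteries has a continuous expected utility function exactly when it is independent and sequentially continuous. We ask when this stays true if completeness is replaced by monotonicity, and the single function by a family of continuous functions. If the prize space is a convex subset or a Borel sublattice of $\mathbb{R}^{\ell}$, it stays true if and only if every antichain is countable. Thus it holds for money together with finitely many indivisible goods. It fails for two divisible goods, where the axioms do not yield even one nonconstant Borel utility function. We also determine the separable metric spaces with a closed order for which the characterization holds on every subset.
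\end{abstract}

\section{Introduction}
Hosoya (2023) proved that a weak order on the simple probability measures over a Hausdorff space $X$ has a continuous, possibly unbounded, expected utility function if and only if it is independent and sequentially continuous. The latter axiom asks for weak* closedness on each member of an increasing sequence of sets that exhausts $X$. The theorem draws a conclusion about the topology of $X$ from comparisons of lotteries with finitely many prizes, and its leading application is to monetary prizes.

Does this conclusion require the decision maker to rank every pair of lotteries? For an incomplete preference, one looks for a family of continuous functions whose expectations agree with the preference by unanimity. Dubra, Maccheroni and Ok (2004) and Evren (2008) obtained such families, but their preferences are defined on all measures with compact support. Their proofs rest on a compactness property that the simple measures lack. We show that monotonicity can take the place of completeness, and that whether it does so depends on the antichains of $X$, that is, on the sets of pairwise incomparable prizes.

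We first prove the counterpart of Hosoya's theorem for monotone preorders on a class of ordered spaces that we call thin. Every subset of $\mathbb{R}$ is thin, and so is $\mathbb{R}_+\times\mathbb{Z}_+^k$. (Theorem 1)

We then consider a subset of $\mathbb{R}^{\ell}$ that includes an uncountable compact antichain, such as $\mathbb{R}^2_+$. Here we construct a monotone, independent, antisymmetric and weak* closed preorder for which every nonconstant compatible utility function is nonmeasurable. (Theorem 2)

Two exact criteria follow. On a convex subset or a Borel sublattice of $\mathbb{R}^{\ell}$, the characterization is valid if and only if all antichains are countable. (Theorem 3) On a separable metric space with a closed order, it is valid for every subset if and only if no compact set includes an infinite antichain. (Theorem 4) Finally, if completeness and monotonicity are both dropped, then already on the half-line the two axioms admit a nontrivial preference that is compatible only with constant functions. (Proposition 1)

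Section 2 contains the definitions and four lemmas. The results are stated and proved in Section 3, and Section 4 relates them to earlier work.

\section{Preliminaries}
Let $X$ be a nonempty metric space. We write $\mathscr{P}_s$ for the set of {\bf simple} (finitely supported) probability measures on $X$, $\delta_x$ for the Dirac measure at $x$, and $E_P[u]$ for the expectation of $u$ under $P$. The {\bf weak* topology} is the coarsest one in which $P\mapsto E_P[u]$ is continuous for all bounded continuous $u$.

A {\bf preorder} is a reflexive and transitive relation. A preorder $\succsim$ on $\mathscr{P}_s$ has strict part $\succ$ and symmetric part $\sim$. It is {\bf independent} if
\[P\succsim Q\Leftrightarrow (1-t)P+tR\succsim (1-t)Q+tR\]
for all $P,Q,R\in\mathscr{P}_s$ and $t\in[0,1[$, and {\bf closed} if it is a weak* closed subset of $\mathscr{P}_s^2$. Let $\succsim_Y$ be its restriction to the measures supported in $Y\subset X$. Following Hosoya (2023), we call $\succsim$ {\bf sequentially continuous} if $X$ is the union of closed sets $X_1,X_2,\ldots$ such that $X_n$ lies in the interior of $X_{n+1}$ and $\succsim_{X_n}$ is closed for each $n$.\footnote{By Tietze's theorem, it does not matter whether the weak* topology is formed in $X_n$ or in $X$. Empty sets $X_n$ are discarded.} A closed preorder is sequentially continuous, with $X_n=X$.

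A nonempty set $\mathscr{V}\subset\mathbb{R}^X$ {\bf represents} $\succsim$ if
\[P\succsim Q\Leftrightarrow E_P[u]\ge E_Q[u]\mbox{ for all }u\in\mathscr{V}.\]
Every such relation is an independent preorder. If all members of $\mathscr{V}$ are continuous, we speak of a {\bf continuous representation}. A function $u$ is {\bf compatible} with $\succsim$ if $P\succsim Q$ implies $E_P[u]\ge E_Q[u]$. Let $\mathscr{U}$ be the set of all compatible functions. We always give $\mathbb{R}^X$ the topology of pointwise convergence, so that $\mathscr{U}$ is a closed convex cone containing the constants.

Let $M$ be the space of finitely supported signed measures of total mass zero, with the total variation norm, and put $\langle\mu,u\rangle=\int u\,d\mu$. Each $\mu\in M$ can be written as $t(P-Q)$ with $t>0$ and $P,Q\in\mathscr{P}_s$. Consequently, if $\mathscr{V}$ represents $\succsim$ and $\mu\in M$, then
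\begin{equation}\label{transfer}
\langle\mu,u\rangle\ge0\mbox{ for all }u\in\mathscr{V}\ \Rightarrow\ \langle\mu,u\rangle\ge0\mbox{ for all }u\in\mathscr{U}.
\end{equation}
Define $C=\{t(P-Q)\,|\,t\ge0,\ P\succsim Q\}$. The first two lemmas are standard; compare Dubra, Maccheroni and Ok (2004).

\head{Lemma 1} If $\succsim$ is an independent preorder, then $C$ is a convex cone, and $P\succsim Q$ if and only if $P-Q\in C$.

\head{Proof} If $P\succsim Q$ and $P'\succsim Q'$, then
\[(1-t)P+tP'\succsim(1-t)Q+tP'\succsim(1-t)Q+tQ',\]
so $C$ is convex. Let $P-Q=t(P'-Q')$ with $t>0$ and $P'\succsim Q'$. Then
\[\frac{P+tQ'}{1+t}=\frac{Q+tP'}{1+t}\succsim\frac{Q+tQ'}{1+t},\]
and independence gives $P\succsim Q$. If $t=0$, then $P=Q$. $\blacksquare$

\head{Lemma 2} Let $\succsim$ be an independent preorder, and let $\mathscr{V}\subset\mathbb{R}^X$ be a convex set containing the constants. If $\inf_{v\in\mathscr{V}}\langle\mu,v\rangle=-\infty$ for every $\mu\in M\setminus C$, then the closure of $\mathscr{V}$ includes $\mathscr{U}$.

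\head{Proof} Let $u$ lie outside this closure. The separation theorem gives a finitely supported signed measure $\mu$ with $\langle\mu,u\rangle<\inf_{v\in\mathscr{V}}\langle\mu,v\rangle\le0$. The infimum is finite, so $\mu$ has total mass zero and $\mu\in C$. Hence $u\notin\mathscr{U}$. $\blacksquare$

\vspace{12pt}
The {\bf oscillation} $\osc(u,x)$ is the infimum of $\diam u(U)$ over all neighborhoods $U$ of $x$. It vanishes exactly when $u$ is continuous at $x$. For $\varepsilon>0$, put
\[\mathscr{G}(x,\varepsilon)=\{u\in\mathscr{U}\,|\,\osc(u,x)<\varepsilon\}.\]
The next two lemmas connect closedness with small oscillation at prescribed points.

\head{Lemma 3} Let $\succsim$ be an independent and closed preorder. Then the bounded members of $\mathscr{U}$ represent $\succsim$, and each $\mathscr{G}(x,\varepsilon)$ is dense in $\mathscr{U}$.

\head{Proof} Fix $x\in X$, $N>0$ and $\mu=t(P-Q)\in M\setminus C$. Let $V_k$ consist of all measures $N(R-R')+\nu$, where $R,R'\in\mathscr{P}_s$ are supported in the open ball of radius $1/k$ around $x$, and $\nu\in M$ has norm less than $1/k$. This is an open convex subset of $M$ containing $0$.

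Assume that $\mu+V_k$ meets $C$ for every $k$, say at $\mu+N(R_k-R_k')+\nu_k$. Write $\nu_k=(S_k-S_k')/k$ with $S_k,S_k'\in\mathscr{P}_s$. Lemma 1 gives
\[\frac{tP+NR_k+S_k/k}{t+N+1/k}\succsim\frac{tQ+NR_k'+S_k'/k}{t+N+1/k}.\]
The two sides converge to $(tP+N\delta_x)/(t+N)$ and $(tQ+N\delta_x)/(t+N)$. Closedness and independence yield $P\succsim Q$, contrary to $\mu\notin C$.

So some $\mu+V_k$ is disjoint from $C$, and there is a continuous linear functional $\Lambda$ on $M$ that is nonnegative on $C$ and negative on $\mu+V_k$. Normalize it by $\Lambda(\mu)=-1$, so that $\Lambda<1$ on $V_k$. The function $u(y)=\Lambda(\delta_y-\delta_x)$ is bounded and satisfies $\Lambda=\langle\cdot,u\rangle$. Thus $u\in\mathscr{U}$, $\langle\mu,u\rangle=-1$ and $\osc(u,x)\le1/N$. This proves the first assertion.

The function $(N\varepsilon/2)u$ belongs to the convex set $\mathscr{G}(x,\varepsilon)$, and $\mu$ takes the value $-N\varepsilon/2$ on it. Since $N$ is arbitrary, Lemma 2 gives the second assertion. $\blacksquare$

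\head{Lemma 4} Let $\mathscr{V}$ be a nonempty set of bounded functions. Suppose that for every $u\in\mathscr{V}$, finite $F\subset X$ and $\varepsilon>0$, some $v\in\mathscr{V}$ satisfies $v(x)=u(x)$ and $\osc(v,x)<\varepsilon$ for all $x\in F$. Then the preorder represented by $\mathscr{V}$ is closed.

\head{Proof} Let $P\not\succsim Q$, and choose $u\in\mathscr{V}$ with $E_Q[u]-E_P[u]=3\varepsilon>0$. Take $v$ as in the hypothesis, with $F$ the union of the two supports. Choose disjoint open balls $B_x$ around the points $x\in F$ with $\diam v(B_x)<\varepsilon$.

Let a net $(P_\alpha,Q_\alpha)$ converge to $(P,Q)$. Then $\liminf P_\alpha(B_x)\ge P(\{x\})$ for $x\in F$. The right sides sum to one, so $P_\alpha(B_x)\to P(\{x\})$ and the mass outside the balls tends to zero. As $v$ is bounded, $\limsup|E_{P_\alpha}[v]-E_P[v]|\le\varepsilon$. The same holds for $Q$, and hence $P_\alpha\not\succsim Q_\alpha$ eventually. $\blacksquare$

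\vspace{12pt}
An {\bf ordered space} is a nonempty separable metric space $X$ with a partial order $\le$ whose graph is closed. Subsets of $\mathbb{R}^{\ell}$ carry the coordinatewise order, and a {\bf sublattice} is a subset closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. We write $x<y$ when $x\le y$ and $x\ne y$. A {\bf chain} is a set of pairwise comparable points, and an {\bf antichain} is a set of pairwise incomparable points. For $H\subset X$, let $\up H$ and $\dn H$ be the sets of points of $X$ lying weakly above, respectively weakly below, some point of $H$.

A preorder on $\mathscr{P}_s$ is {\bf monotone} if $x\ge y$ implies $\delta_x\succsim\delta_y$. All compatible functions are then nondecreasing.

We call an ordered space {\bf thin} if it has the following two properties.
\begin{enumerate}[1)]
\item Every neighborhood of a point $x$ includes a finite set $H$ such that $\up H\cap\dn H$ is a neighborhood of $x$.
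\item $X$ is the union of countably many chains $L_j$ with this property: if $a<x<b$ belong to $L_j$, and $U,V$ are neighborhoods in $X$ of $a,b$ respectively, then $\up U\cap\dn V$ is a neighborhood of $x$ in $X$.
\end{enumerate}
Lemma 6 below provides examples.

\section{Main Result}
We begin with the representation theorem.

\head{Theorem 1} Let $X$ be a thin ordered space, and let $\succsim$ be a monotone preorder on $\mathscr{P}_s$. Then $\succsim$ has a continuous representation if and only if it is independent and sequentially continuous. In this case $\mathscr{U}$ is a Baire space, and its continuous members form a residual subset of it.

\vspace{12pt}
The proof starts by extending Lemma 3 to sequentially continuous preorders.

\head{Lemma 5} Let $X$ be thin, and let $\succsim$ be a monotone, independent and sequentially continuous preorder. Then $\mathscr{U}$ represents $\succsim$, each $\mathscr{G}(x,\varepsilon)$ is open and dense in $\mathscr{U}$, and $\mathscr{U}$ is a Baire space.

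\head{Proof} By property 1) and the Lindel\"of property, there is a countable set $D=\{d_1,d_2,\ldots\}$ with $X=\up D\cap\dn D$. Take $(X_n)$ from sequential continuity, and let $\mathscr{U}_n\subset\mathbb{R}^{X_n}$ be the cone of functions compatible with $\succsim_{X_n}$. By Lemma 3, it represents $\succsim_{X_n}$. The restrictions to $X_n$ of the members of $\mathscr{U}_{n+1}$ form a convex cone that contains the constants and also represents $\succsim_{X_n}$. By Lemma 2, they are dense in $\mathscr{U}_n$.

We claim that the restrictions of the members of $\mathscr{U}$ are dense in $\mathscr{U}_n$. Let $v_n\in\mathscr{U}_n$, a finite set $F\subset X_n$ and $\eta>0$ be given. For $m\ge n$, successively choose $v_{m+1}\in\mathscr{U}_{m+1}$ with
\[|v_{m+1}-v_m|<2^{-m}\eta\quad\mbox{on }F\cup(\{d_1,\ldots,d_m\}\cap X_m).\]
Extend each $v_m$ to $X$ by zero. The sequence $(v_m)$ converges at each point of $D$. Any $x\in X$ lies between some $d,d'\in D$, and $v_m(d)\le v_m(x)\le v_m(d')$ for large $m$. So the sequence is pointwise bounded, and by Tychonoff's theorem it has a cluster point $u\in\mathbb{R}^X$. If $P\succsim Q$, then $E_P[v_m]\ge E_Q[v_m]$ for large $m$, and thus $u\in\mathscr{U}$. Also $|u-v_n|\le\eta$ on $F$. This proves the claim. Since every finite set lies in some $X_n$, it follows that $\mathscr{U}$ represents $\succsim$.

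Let $u\in\mathscr{G}(x,\varepsilon)$. Property 1) gives a finite set $H$ such that $\diam u(H)<\varepsilon$ and $\up H\cap\dn H$ is a neighborhood of $x$. Every nondecreasing $v$ with $\diam v(H)<\varepsilon$ satisfies $\osc(v,x)<\varepsilon$. Hence $\mathscr{G}(x,\varepsilon)$ is open in $\mathscr{U}$.

For density, let $u\in\mathscr{U}$, a finite set $F$ and $\eta>0$ be given. Choose $n$ so that $F\cup\{x\}$ lies in the interior of $X_n$. Lemma 3 gives $v\in\mathscr{U}_n$ with $|v-u|<\eta$ on $F$ and $\osc(v,x)<\varepsilon$. Choose a finite $H\subset X_n$ such that $\diam v(H)<\varepsilon$ and $\up H\cap\dn H$ is a neighborhood of $x$. By the claim, some $w\in\mathscr{U}$ is so close to $v$ on $F\cup H$ that $|w-u|<\eta$ on $F$ and $\diam w(H)<\varepsilon$. Then $w\in\mathscr{G}(x,\varepsilon)$.

Finally, let $\mathscr{G}_1,\mathscr{G}_2,\ldots$ be dense open subsets of $\mathscr{U}$, and let $O_0\subset\mathscr{U}$ be nonempty and open. Choose nonempty open sets $O_k\subset\mathscr{U}$ such that $\overline{O_k}\subset O_{k-1}\cap\mathscr{G}_k$ and $u\mapsto u(d_k)$ is bounded on $O_k$. Pick $u_k\in O_k$. This sequence is bounded at each point of $D$, and therefore at each point of $X$. It has a cluster point in the closed set $\mathscr{U}$, and this point lies in every $\overline{O_k}$. Thus $O_0$ meets $\bigcap_k\mathscr{G}_k$. $\blacksquare$

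\vspace{12pt}
Lemma 5 gives continuity at countably many prescribed points. To reach all points, we use the fact that averaging two functions whose jumps occur at different places halves the largest jump.

\head{Proof of Theorem 1} Suppose that $\succsim$ has a continuous representation $\mathscr{V}$. Then it is independent. By property 1), $X$ is the union of an increasing sequence of open sets $S_n$, each included in $\up H_n\cap\dn H_n$ for a finite set $H_n$. Put
\[X_n=\{x\,|\,\operatorname{dist}(x,X\setminus S_n)\ge1/n\},\]
where the distance to the empty set is $+\infty$. These closed sets cover $X$, and each lies in the interior of the next. The members of $\mathscr{V}$ are nondecreasing, and hence bounded on $X_n\subset S_n$. So $\succsim_{X_n}$ is closed.

Now suppose that $\succsim$ is independent and sequentially continuous. Take the chains $L_j$ of property 2) and a countable base of $X$. For each $j$ and each basic open set $B$ that meets $L_j$, select one point of $L_j\cap B$, as well as the greatest and the least point of $L_j\cap B$ when they exist. Let $A$ be the countable set of selected points. It has the following property.
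\begin{quote}
$(*)$ If $x\in L_j\setminus A$, then every neighborhood of $x$ contains $a',b'\in A\cap L_j$ with $a'<x<b'$. If $a,b\in L_j$ with $a<x<b$ are given, we can also arrange that $a<a'$ and $b'<b$.
\end{quote}
Indeed, let $B$ be a basic neighborhood of $x$. As $x$ is not the greatest point of the chain $L_j\cap B$, the open set $\{z\in B\,|\,z\not\le x\}$ meets $L_j$. It therefore contains some $b'\in A\cap L_j$, and $b'>x$. The point $a'$ is found in the same way. For the last statement, take $B$ inside the open set $\{z\,|\,z\not\le a,\ z\not\ge b\}$.

For $a<b$ in $A\cap L_j$ and $u\in\mathscr{U}$, define
\[m_{j,a,b}(u)=\inf\max_{1\le i\le k}\,[u(t_i)-u(t_{i-1})],\]
where the infimum runs over all finite sequences $a=t_0<\cdots<t_k=b$ in $L_j$. This is a nonnegative upper semi-continuous function on $\mathscr{U}$. It is continuous outside the boundaries of the open sets $\{m_{j,a,b}<q\}$, $q\in\mathbb{Q}$, and these boundaries are nowhere dense. By Lemma 5, there is thus a dense residual set $\mathscr{V}\subset\mathscr{U}$ such that every $u\in\mathscr{V}$ is continuous at all points of $A$, and is a point of continuity of all the functions $m_{j,a,b}$. Being dense in $\mathscr{U}$, the set $\mathscr{V}$ represents $\succsim$. It remains to prove that each $u\in\mathscr{V}$ is continuous at each $x\notin A$.

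Choose $j$ with $x\in L_j$, and put
\[u^-=\sup\{u(a)\,|\,a\in L_j,\ a<x\},\quad u^+=\inf\{u(b)\,|\,b\in L_j,\ b>x\},\]
\[\gamma=\max\{u^+-u(x),\ u(x)-u^-\}.\]
Assume that $\gamma>0$, and let $\eta=\gamma/8$. By $(*)$, there are $a,b\in A\cap L_j$ with $a<x<b$, $u(a)>u^--\eta$ and $u(b)<u^++\eta$. Write $m=m_{j,a,b}$. Every sequence in the definition of $m$ has a step with $t_{i-1}\le x<t_i$ and a step with $t_{i-1}<x\le t_i$. Hence $m(u)\ge\gamma$. So $u$ has a convex neighborhood $O$ in $\mathscr{U}$ such that every $v\in O$ satisfies $m(v)>7\gamma/8$ and $|v-u|<\eta$ on $\{a,x,b\}$.

By Lemma 5, pick $v\in O\cap\mathscr{G}(x,\eta)$. By $(*)$, there are $a',b'\in L_j$ with $a<a'<x<b'<b$ and $v(b')-v(a')<\eta$. We have
\begin{align*}
u(b')-u(x)&<\gamma+\eta, & v(b')-v(x)&<\eta,\\
u(b)-u(b')&<\eta, & v(b)-v(b')&\le v(b)-v(x)<\gamma+3\eta.
\end{align*}
The corresponding inequalities hold for the steps from $a'$ to $x$ and from $a$ to $a'$. Therefore each increment of $w=(u+v)/2$ along $a,a',x,b',b$ is less than $\gamma/2+2\eta=3\gamma/4$. This gives $m(w)<3\gamma/4$, although $w\in O$. We conclude that $\gamma=0$.

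Let $\varepsilon>0$. Since $\gamma=0$, $(*)$ provides $a,b\in A\cap L_j$ with $a<x<b$ and $u(b)-u(a)<\varepsilon$. The function $u$ is continuous at $a$ and $b$, so $u>u(a)-\varepsilon$ on a neighborhood $U$ of $a$, and $u<u(b)+\varepsilon$ on a neighborhood $V$ of $b$. Both inequalities hold on $\up U\cap\dn V$, which is a neighborhood of $x$ by property 2). Hence $\osc(u,x)\le3\varepsilon$, and $u$ is continuous at $x$. $\blacksquare$

\vspace{12pt}
With a large antichain, the situation is entirely different.

\head{Theorem 2} Let $X\subset\mathbb{R}^{\ell}$ include an uncountable compact antichain. Then there are a monotone, independent, closed and antisymmetric preorder $\succsim$ on $\mathscr{P}_s$ and a Borel probability measure $\lambda$ on $X$ such that every $\lambda$-measurable compatible function is constant. In particular, every Borel compatible function is constant.

\head{Proof} A continuous real function on a Cantor set is constant or injective on some Cantor subset.\footnote{If it is constant on no nonempty clopen set, then every such set includes two arbitrarily small nonempty clopen sets with disjoint images. Iterating gives the required subset.} Applying this to the coordinates in turn, we find an antichain $K\subset X$, homeomorphic to the Cantor set, on which each coordinate is constant or injective.

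Let $G=\prod_{n\ge2}SL_2(\mathbb{Z}/n\mathbb{Z})$, and let $\pi$ be the product of the uniform measures, which is invariant under left multiplication. The matrices
\[a_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad a_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}\]
freely generate a free group $\Gamma$ (Sanov, 1947). Reduction modulo all $n$ embeds $\Gamma$ in $G$. Let $\Gamma_r$ be the set of words of length at most $r$. Since $G\times\{1,2\}$ is a Cantor set, we can fix a homeomorphism $(g,i)\mapsto\phi_i(g)$ from it onto $K$. Let $\lambda$ be the average of the images of $\pi$ under $\phi_1$ and $\phi_2$. For a function $u$ defined at least on $K$, put
\[\Delta u(g)=\sum_{i=1}^2\,[u(\phi_i(a_ig))-u(\phi_i(g))].\]
Let $\mathscr{V}$ be the set of nondecreasing functions $u:X\to[0,1]$ with $\inf_g\Delta u(g)>1/2$.

We first check that $\mathscr{V}$ is nonempty. For $h:K\to[0,1]$ and $x\in X$, define
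\[h_*(x)=\sup\{h(z)\,|\,z\in K,\ z\le x\},\quad h^*(x)=\inf\{h(z)\,|\,z\in K,\ z\ge x\},\]
with $\sup\emptyset=0$ and $\inf\emptyset=1$. Both functions are nondecreasing, and both extend $h$ because $K$ is an antichain. Select one point from each coset $\Gamma g$. Each $g\in G$ is then uniquely of the form $wg_0$, with $g_0$ selected and $w$ a reduced word. Put $h(\phi_i(g))=1$ if $w$ begins with $a_i$, and $h(\phi_i(g))=0$ otherwise. The $i$-th term of $\Delta h(g)$ is $0$ if $w$ begins with $a_i$ or $a_i^{-1}$, and is $1$ otherwise. So $u_0=h_*$ satisfies $\Delta u_0\ge1$ and belongs to $\mathscr{V}$.

Let $\succsim$ be the monotone and independent preorder represented by $\mathscr{V}$. If $f:X\to[0,1]$ is nondecreasing, then $\Delta f\ge-2$, so $(6u_0+f)/7\in\mathscr{V}$. Hence $P\sim Q$ implies $E_P[f]=E_Q[f]$. If $P\ne Q$, this equality fails for the indicator of $\up\{x\}$, where $x$ is maximal among the points at which $P$ and $Q$ differ. Thus $\succsim$ is antisymmetric.

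Every $u\in\mathscr{V}$ satisfies
\begin{equation}\label{paradox}
2\Delta u(g)\ge u(y)-u(z)\quad\mbox{for all }g\in G,\ y,z\in X.
\end{equation}
By (\ref{transfer}), so does every compatible $u$. Fixing $g$, we see that such a $u$ is bounded. If it is $\lambda$-measurable, then $\int\Delta u\,d\pi=0$ by invariance, and (\ref{paradox}) shows that $u$ is constant.

It remains to prove closedness. Let $u\in\mathscr{V}$, and let $F\subset X$ be finite and nonempty. By Lemma 4, it suffices to find $v\in\mathscr{V}$ that equals $u$ on $F$ and is continuous at each point of $F$. Choose $\theta$ and a positive integer $r$ with $1/2+2/r<\theta<\inf\Delta u$. Let $F'$ be the set of $z\in K$ such that $z_i=y_i$ for some $y\in F$ and some coordinate $i$ that is injective on $K$. Put
\[T=\phi_1^{-1}(F')\cup\phi_2^{-1}(F'),\quad H=F\cup\phi_1(\Gamma_{r+1}T)\cup\phi_2(\Gamma_{r+1}T).\]
These sets are finite. For large $N$, the function
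\[f(x)=\max\Big\{0,\ \max_{e\in H}\Big[u(e)-N\sum_{i=1}^{\ell}\max\{e_i-x_i,0\}\Big]\Big\}\]
equals $u$ on $H$. It is continuous and nondecreasing, with values in $[0,1]$. The set
\[W=\{g\in G\,|\,\Delta f(wg)>\theta\mbox{ for all }w\in\Gamma_r\}\]
is open and includes $T$.

Let $\rho(g)$ be the least $k\ge0$ with $g\in\Gamma_kW$, or $+\infty$ if there is none, and put $\chi(g)=\max\{0,1-\rho(g)/r\}$. Then $\chi=1$ on $W$, $|\chi(a_ig)-\chi(g)|\le1/r$, and $\Delta f(g)>\theta$ whenever $\chi(g)>0$. Define a new function $h:K\to[0,1]$ by
\[h(\phi_i(g))=\chi(g)f(\phi_i(g))+(1-\chi(g))u(\phi_i(g)).\]
It equals $f$ on a neighborhood of $F'$ in $K$. Since $|f-u|\le1$,
\[\Delta h(g)\ge\chi(g)\Delta f(g)+(1-\chi(g))\Delta u(g)-2/r\ge\theta-2/r>1/2.\]
The function $v=\max\{h_*,\min\{f,h^*\}\}$ is nondecreasing and extends $h$, so $v\in\mathscr{V}$.

Let $y\in F$, and let $(x^k)$ be any sequence in $X$ converging to $y$. We claim that $\limsup h_*(x^k)\le f(y)$. Otherwise, along a subsequence, there are $\varepsilon>0$ and $z^k\in K$ with $z^k\le x^k$, $h(z^k)>f(y)+\varepsilon$ and $z^k\to z\in K$. Then $z\le y$. On the other hand $z^k\not\le y$, because both $f$ and $u$ are at most $f(y)=u(y)$ on $\dn\{y\}$. So some coordinate satisfies $z^k_i>y_i\ge z_i$ for infinitely many $k$. This coordinate is not constant on $K$, and $z_i=y_i$. Hence $z\in F'$, and $h(z^k)\to f(z)\le f(y)$, a contradiction.

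Reversing the inequalities gives $\liminf h^*(x^k)\ge f(y)$. Therefore $v(x^k)\to f(y)=u(y)$. As the constant sequence is allowed, $v(y)=u(y)$ and $v$ is continuous at $y$. $\blacksquare$

\vspace{12pt}
Say that an ordered space has the {\bf representation property} if its monotone preorders on $\mathscr{P}_s$ with a continuous representation are exactly the independent and sequentially continuous ones.

\head{Theorem 3} Let $X\subset\mathbb{R}^{\ell}$ be nonempty, and either convex or a Borel sublattice. Then $X$ has the representation property if and only if every antichain in $X$ is countable.

\head{Theorem 4} Let $X$ be an ordered space. Then all nonempty subsets of $X$ have the representation property if and only if no compact subset of $X$ includes an infinite antichain.

\vspace{12pt}
For example, $\mathbb{R}_+^n\times\mathbb{Z}_+^k$ has the representation property if and only if $n\le1$. Both proofs use the following supply of thin spaces.

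\head{Lemma 6} An ordered space $X$ is thin in each of the following cases.
\begin{enumerate}[(a)]
\item No compact subset of $X$ includes an infinite antichain.
\item $X$ is a sublattice of $\mathbb{R}^{\ell}$ and a countable union of chains.
\end{enumerate}

\head{Proof} Consider case (a). By Ramsey's theorem, a sequence of distinct points converging to $x$ has a strictly increasing or strictly decreasing subsequence, because an antichain is excluded. Since the order is closed, the terms of this subsequence lie below $x$ in the first case and above $x$ in the second.

Let $U$ be a neighborhood of $x$, and assume that $\dn H$ is not a neighborhood of $x$ for any finite $H\subset U$. Then we can choose $y_k\in U$ with $y_k\to x$ and $y_k\notin\dn\{x,y_1,\ldots,y_{k-1}\}$. These points are distinct, no subsequence is decreasing, and no term lies below $x$. This is impossible. The same argument applies to $\up H$, and the union of the two finite sets gives property 1).

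The observation on subsequences also shows that each $x$ is comparable with all points of some neighborhood. For $B$ in a countable base, let $L_B$ be the set of $x\in B$ that are comparable with all points of $B$. These sets are chains and cover $X$. If $a<x<b$ belong to $L_B$, then $\{z\in B\,|\,z\not\le a,\ z\not\ge b\}$ is a neighborhood of $x$ included in $\up\{a\}\cap\dn\{b\}$. This gives property 2).

In case (b), let $U$ be the intersection of $X$ with an open box around $x$. It is a sublattice. For each coordinate $i$, choose a point $y\in U$ with $y_i>x_i$ if there is one. Let $e\in U$ be the coordinatewise maximum of $x$ and the chosen points. For every $i$, either $e_i>x_i$ or all $y\in U$ satisfy $y_i\le e_i$. So $\dn\{e\}$ is a neighborhood of $x$. With the dual construction, this gives property 1). If $a\le x\le b$ and $z\to x$, then $z\wedge a\to a$ and $z\vee b\to b$. Since $z\wedge a\le z\le z\vee b$, property 2) holds for any chains covering $X$. $\blacksquare$

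\head{Proof of Theorem 3} If $X$ is convex, then either it is a chain, or it contains two incomparable points. In the latter case the segment between them is an uncountable compact antichain.

If $X$ is Borel, we use the open graph dichotomy (Feng, 1993). It states that, for a symmetric, irreflexive and relatively open relation on an analytic subset of a Polish space, either the set includes a Cantor set of pairwise related points, or it is a countable union of sets containing no related pair. Incomparability is such a relation. So $X$ includes an uncountable compact antichain or is a countable union of chains.

In both settings, Lemma 6 therefore leaves two possibilities. In the first, $X$ is thin and all its antichains are countable, and Theorem 1 gives the representation property. In the second, $X$ includes an uncountable compact antichain. The preorder of Theorem 2 is antisymmetric, so constant functions cannot represent it, and the property fails. $\blacksquare$

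\head{Proof of Theorem 4} Condition (a) of Lemma 6 passes to subsets, so it is sufficient by Theorem 1.

Suppose that it fails. Then some sequence of distinct, pairwise incomparable points converges to a point $x$ different from all of them. Let $Y$ consist of the sequence and $x$. The sequence cannot have one term below $x$ and another above $x$. Reversing both the order and the preference if necessary, we may assume that no term is below $x$. Relabel the terms as $e$, $y_{n,k}$ and $z_{n,k}$, where $n,k\ge1$. Let $\mathscr{V}$ be the set of bounded functions $u:Y\to[0,+\infty[$ with $u(x)=0$, $u(e)=1$ and
\begin{equation}\label{double}
\sum_{j=1}^k2^{-j}u(z_{n,j})+nu(y_{n,k})\ge u(e)\quad\mbox{for all }n,k.
\end{equation}
This set contains the indicator of $Y\setminus\{x\}$, and its members are nondecreasing. It represents a monotone and independent preorder with $\delta_e\succ\delta_x$.

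Let $u\in\mathscr{V}$, a finite $F\subset Y$ and $\varepsilon>0$ be given. Choose an integer $N>1/\varepsilon$ larger than all indices occurring in $F$. Let $v$ equal $u$ at $x$, at $e$, and at all points with $n,k<N$. Put $v(z_{n,N})=2^N$ for $n<N$, put $v(y_{n,k})=1/n$ for $n\ge N$ and all $k$, and put $v=0$ elsewhere. Then $v\in\mathscr{V}$, $v=u$ on $F$, and $\osc(v,x)\le1/N$. All other points of $Y$ are isolated, so the preorder is closed by Lemma 4.

Let $u$ be continuous and compatible, normalized by $u(x)=0$. By (\ref{transfer}), it satisfies (\ref{double}). Letting $k\to\infty$ gives $\sum_j2^{-j}u(z_{n,j})\ge u(e)$, and letting $n\to\infty$ then gives $u(x)=0\ge u(e)$. Since $\delta_x\not\succsim\delta_e$, there is no continuous representation on $Y$. $\blacksquare$

\vspace{12pt}
Our last result shows what monotonicity contributes on the half-line. By Lemma 3, a closed independent preorder always has some representation. Sequential continuity gives no such guarantee.

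\head{Proposition 1} Let $X=[0,+\infty[$. There is an independent and sequentially continuous preorder on $\mathscr{P}_s$ with $\delta_1\succ\delta_0$ whose compatible functions are all constant.

\head{Proof} Let $J_1,J_2,\ldots$ list the nonempty open subintervals of $]0,1[$ with rational endpoints, each infinitely often. A $k$-sample of an interval consists of one point from each of its $k$ equal open subintervals. For $n\ge0$, let $\mathscr{V}_n$ be the set of continuous $u:X\to[0,+\infty[$ such that $u(0)=0$, $u(1)=1$, $u(x+1)\ge u(x)^2$ for all $x$, and
\begin{equation}\label{sample}
u(m+1)+\sum_{i=1}^ku(t_i)\ge km\,u(1)
\end{equation}
for $1\le m\le n$, all $k\ge1$, and all $k$-samples $(t_i)$ of $J_m$. These sets decrease with $n$. The function given by $u(x)=x$ on $[0,1]$ and $u(x+1)=1+u(x)^2$ belongs to $\mathscr{V}_0$.

We claim that, for $u\in\mathscr{V}_n$ and a finite $F\subset[0,n+1]$, some $v\in\mathscr{V}_{n+1}$ equals $u$ on $F$. Enlarge $F$ so that it contains $0$ and $1$, and contains $x$ whenever it contains $x+1$ with $x\ge0$. Choose a continuous $h\ge0$ on $[0,1]$ that vanishes on $F\cap[0,1]$ and whose mean over $J_{n+1}$ exceeds $n+1$. By uniform continuity, there is $k_0$ such that $\sum_ih(t_i)\ge k(n+1)$ for all $k$-samples of $J_{n+1}$ with $k\ge k_0$. Extend $h$ to a nonnegative continuous function on $X$ that vanishes on $F$ and satisfies $h(n+2)\ge k_0(n+1)$. Put $v=u+h$ on $[0,1]$, and recursively
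\[v(x+1)=u(x+1)+h(x+1)+v(x)^2-u(x)^2.\]
The two definitions agree at $1$. By induction over the unit intervals, $v$ is continuous, $v\ge u+h$, and $v=u$ on $F$. Also $v(x+1)\ge v(x)^2$. Hence $v\in\mathscr{V}_{n+1}$, as claimed.

Define $P\succsim Q$ to mean that, for some $n$, $E_P[u]\ge E_Q[u]$ for all $u\in\mathscr{V}_n$. This is an increasing union of independent preorders, and thus an independent preorder. Each $\mathscr{V}_n$ is nonempty, so $\delta_1\succ\delta_0$. By the claim, $\succsim_{[0,n+1]}$ is represented by the restrictions of the members of $\mathscr{V}_n$, which are bounded and continuous. So $\succsim$ is sequentially continuous.

Let $u$ be compatible, with $u(0)=0$. Then $u(1)\ge0$, and (\ref{sample}) holds for every $m$, by (\ref{transfer}) applied to $\mathscr{V}_m$. By Baire's theorem, some set $\{u\le N\}$ is dense in some interval $J$ of our list. If $J_m=J$, sampling from this set gives $u(m+1)+kN\ge km\,u(1)$ for all $k$, and so $m\,u(1)\le N$. This holds for infinitely many $m$, whence $u(1)=0$. Finally, the inequality
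\[u(x+1)-2s\,u(x)+s^2u(1)\ge0\quad(s\in\mathbb{R})\]
holds on $\mathscr{V}_0$, and therefore for our $u$. With $u(1)=0$, it forces $u(x)=0$. $\blacksquare$

\section{Comparison with Related Results}
For complete preferences, Grandmont (1972) related weak* closedness to bounded continuous utility, and Hosoya (2023) removed the bound by introducing sequential continuity. Hosoya's argument compares the utility functions obtained on the different sets $X_n$ through their uniqueness up to positive affine transformations. That tool is lost without completeness, and Proposition 1 shows that the local representations need not fit together at all. Monotonicity restores the passage from $X_n$ to $X$. In Lemma 5 this is done by successive approximation, as in the classical Mittag-Leffler argument.

The closest positive results are due to Dubra, Maccheroni and Ok (2004) and Evren (2008). The former obtain a continuous representation for closed independent preorders on all Borel probability measures over a compact metric space. The latter treats measures with compact support over a $\sigma$-compact space. Theorem 1 assumes monotonicity, but it needs only comparisons of simple lotteries, and it applies to spaces such as the irrationals that are not $\sigma$-compact. Ok and Weaver (2023) allow any separable metric space, under a Lipschitz axiom on lotteries with a finite first moment, and obtain Lipschitz utilities.

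One might hope to reach simple lotteries by extending the preference to all measures with compact support and applying these theorems. The preorder of Theorem 2 shows why this requires proof. By (\ref{paradox}), it satisfies
\[\tfrac25\delta_{\phi_1(a_1g)}+\tfrac25\delta_{\phi_2(a_2g)}+\tfrac15\delta_z\succsim\tfrac25\delta_{\phi_1(g)}+\tfrac25\delta_{\phi_2(g)}+\tfrac15\delta_y.\]
Average over $g$ with simple measures converging to $\pi$. Any closed independent preorder on the larger domain that retains these comparisons ranks $\frac45\lambda+\frac15\delta_z$ weakly above $\frac45\lambda+\frac15\delta_y$ for all $y,z$. It is therefore indifferent among all prizes.

Another line of work ignores the topology of the prizes. McCarthy, Mikkola and Thomas (2021) show that independence and mixture continuity give a representation under a countable domination axiom, but not in general. The countable set $D$ in Lemma 5 plays the role of their axiom, and the contribution of Theorem 1 is the continuity of the representing functions. Leonetti (2022) studies simple lotteries over an abstract set, with convergence tested by all real functions. He obtains a representation theorem, including a monotone version, when the set is countable, and a counterexample when it is not. Our counterexamples satisfy weak* conditions, which also constrain the preference when the prizes move. Delbaen, Drapeau and Kupper (2011) likewise use monotonicity on an interval as a substitute for another axiom, but they keep completeness and drop weak* continuity.

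The counterexamples borrow known devices. The function $u_0$ in Theorem 2 comes from the paradoxical decomposition of the free group, in the form of a bounded flow with positive divergence (Block and Weinberger, 1992). Batu, Simon and Tomkowicz (2021) use group actions to build continuous rules that can be satisfied only in a nonmeasurable way. Sternfeld (1986) found a related gap between atomic and general measures in the theory of sums of function algebras. The iterated limit in (\ref{double}) follows the pattern of Mazurkiewicz (1930). What we add is that such constraints can be imposed by a monotone preference that remains closed on the simple lotteries.

Theorems 3 and 4 do not decide the representation property for every individual ordered space. The two criteria are different: $\mathbb{R}\times\mathbb{Q}$ has the property by Theorem 3, while one of its subsets lacks it by Theorem 4. We do not know a single necessary and sufficient condition that covers all ordered spaces.

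\section*{References}

\begin{description}
\item{[1]} Batu, T., Simon, R. S. and Tomkowicz, G. (2021) ``A Continuous Paradoxical Colouring Rule Using Group Action.'' arXiv:2106.02084.

\item{[2]} Block, J. and Weinberger, S. (1992) ``Aperiodic Tilings, Positive Scalar Curvature, and Amenability of Spaces.'' Journal of the American Mathematical Society 5, pp.907-918.

\item{[3]} Delbaen, F., Drapeau, S. and Kupper, M. (2011) ``A von Neumann--Morgenstern Representation Result without Weak Continuity Assumption.'' Journal of Mathematical Economics 47, pp.401-408.

\item{[4]} Dubra, J., Maccheroni, F. and Ok, E. A. (2004) ``Expected Utility Theory without the Completeness Axiom.'' Journal of Economic Theory 115, pp.118-133.

\item{[5]} Evren, \"O. (2008) ``On the Existence of Expected Multi-Utility Representations.'' Economic Theory 35, pp.575-592.

\item{[6]} Feng, Q. (1993) ``Homogeneity for Open Partitions of Pairs of Reals.'' Transactions of the American Mathematical Society 339, pp.659-684.

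\item{[7]} Grandmont, J-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[8]} Hosoya, Y. (2023) ``A Note on the Continuity of Expected Utility Functions.'' arXiv:2310.16806.

\item{[9]} Leonetti, P. (2022) ``Expected Multi-Utility Representations of Preferences over Lotteries.'' arXiv:2210.04739.

\item{[10]} Mazurkiewicz, S. (1930) ``Sur la d\'eriv\'ee faible d'un ensemble de fonctionnelles lin\'eaires.'' Studia Mathematica 2, pp.68-71.

\item{[11]} McCarthy, D., Mikkola, K. and Thomas, T. (2021) ``Expected Utility Theory on Mixture Spaces without the Completeness Axiom.'' arXiv:2102.06898.

\item{[12]} Ok, E. A. and Weaver, N. (2023) ``Lipschitz Bernoulli Utility Functions.'' Mathematics of Operations Research 48, pp.728-747.

\item{[13]} Sanov, I. N. (1947) ``A Property of a Representation of a Free Group.'' Doklady Akademii Nauk SSSR 57, pp.657-659.

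\item{[14]} Sternfeld, Y. (1986) ``Uniform Separation of Points and Measures and Representation by Sums of Algebras.'' Israel Journal of Mathematics 55, pp.350-362.
\end{description}

\end{document}
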